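\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Short Proofs for Closed-Form \\ Spectral Estimation of Relative Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bach recently showed that one generalized eigenvalue decomposition of feature moments gives a lower bound on any operator-convex $f$-divergence, together with feasible variational potentials that attain this bound. We give a direct proof of this result. Once the scalar variable in the Fenchel constraint is treated as an additional eigenvalue, the slack in the constraint is the quadratic form of a single matrix of divided differences, which is a Gram matrix. We also give a short proof of the convergence rate of the associated kernel estimator, with no concentration inequality and no V-statistics. This second proof removes the slowest term of the known bound, and shows that the estimator converges at rate $n^{-1/2}$ in dimension $d$ as soon as the densities have $d/2$ derivatives.
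\end{abstract}

\section{Introduction}
Many tasks in machine learning require comparing two probability distributions $p$ and $q$ on a space $\X$ through an $f$-divergence
\[
D(p\|q)=\int_\X f\Big(\frac{dp}{dq}(x)\Big)dq(x),
\]
most often the Kullback-Leibler (KL) divergence, for which $f(t)=t\log t-t+1$.

\medskip\noindent
\textbf{Feasible potentials.} Two functions $v,w:\X\to\rb$ are \emph{feasible} if $w\leqslant -f^\ast(v)$, with $f^\ast$ the Fenchel conjugate of $f$, that is, if
\begin{equation}
\label{eq:feas}
f(t)-t\,v(x)-w(x)\geqslant 0 \quad\text{for all } x\in\X \text{ and all } t \text{ in the domain of } f.
\end{equation}
The divergence is the supremum of $\int v\,dp+\int w\,dq$ over feasible pairs~\cite{broniatowski,nguyen}. In the KL case the best $v$ is $\log(dp/dq)$, so a good feasible pair also estimates the relative log-density.

\medskip\noindent
\textbf{A lower bound from moments.} As in~\cite{bach2026}, we fix a probability measure $\nu$ on $[0,1]$ and take
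\begin{equation}
\label{eq:f}
f(t)=(t-1)^2h(t),\qquad h(t)=\frac12\int_0^1\frac{d\nu(\rho)}{\sigma_\rho(t)},\qquad \sigma_\rho(t)=\rho t+1-\rho .
\end{equation}
This covers every operator-convex function on $(0,\infty)$ with $f(1)=f'(1)=0$ and $f''(1)=1$~\cite{lesniewski}. The KL divergence corresponds to $d\nu=2(1-\rho)d\rho$. We give $f$ its largest natural domain, the open interval $J\supset(0,\infty)$ on which $\sigma_\rho>0$ for all $\rho$ in the support of $\nu$. The function $h$ is smooth on $J$.

For a feature map $\varphi$, write $\mu_p=\int\varphi\,dp$ and $\Sigma_p=\int\varphi\varphi^\top dp$, and similarly for other measures. Bach~\cite{bach2026} introduced
\begin{equation}
\label{eq:F}
F_\lambda(p\|q,\varphi)=\frac12\int_0^1(\mu_p-\mu_q)^\top\big(\rho\Sigma_p+(1-\rho)\Sigma_q+\lambda I\big)^{-1}(\mu_p-\mu_q)\,d\nu(\rho),\qquad F=F_0 .
\end{equation}
The main result of that paper \cite[Prop.~2]{bach2026} expresses $F$ through the spectrum of the pair $(\Sigma_p,\Sigma_q)$ and provides explicit feasible potentials with value $F$. Its main statistical guarantee for fixed features \cite[Prop.~3]{bach2026} is a rate of convergence to $D(p\|q)$ for the empirical version of $F_\lambda$ with a kernel. In this paper we ask: \emph{how little is needed to prove these two results?}

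\medskip\noindent
\textbf{One more eigenvalue.} The proof of the main result in \cite[App.~D]{bach2026} sets up a semidefinite program and its dual over matrix-valued measures. It then constructs primal candidates for each $\rho$ by differentiation, checks them, and identifies their integrals with the announced formulas in three separate computations. The duality step can be left out (the follow-up paper~\cite{bachgauss} presents the potentials directly as integrals of least-squares solutions), but the construction and the three identifications remain. We start from the final formulas instead. If the variable $t$ of \eq{feas} is appended to the list of eigenvalues, all terms of the constraint merge into the divided differences of one function, and positivity takes one line (Sec.~\ref{sec:spec}). The same identity settles when $F=D$.

\medskip\noindent
\textbf{Rates without concentration.} The proof of the rate in \cite[App.~G]{bach2026} replaces the empirical inverse covariance by its population version, using the matrix Bernstein inequality, and then computes moments of a V-statistic. The replacement creates an error proportional to $D(p\|q)$, which is the slowest term in the final bound. We keep the empirical inverse and apply it only to a centered noise vector. This leaves one expected trace, which a scalar linear recursion controls. The resulting bound no longer contains the slowest term (Sec.~\ref{sec:rate}).

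\medskip\noindent
\textbf{Related work.} The estimator and the potentials are due to~\cite{bach2026}, which builds on spectral divergences~\cite{bachinfo,bachsos} and on least-squares methods for a single $\rho$~\cite{harchaoui,kanamori,yamada,ribero}. The integral of squares that ends our first proof is the certificate that \cite{bach2026} assembles one $\rho$ at a time; our contribution is to read it directly from the closed form. Matrices of divided differences go back to L\"owner~\cite{loewner} and Kraus~\cite{kraus}, and writing them as Gram matrices is the classical easy half of L\"owner's theory.

Our second proof is closest to the analysis of ridge regression by Mourtada and Rosasco~\cite{mourtada}, from which we borrow the use of exchangeability and Jensen's inequality. Their Lemma~2 bounds the same trace up to a factor $1+R^2/(\lambda n)$, for $n$ observations with features of norm at most $R$. This does not suffice here, because $\lambda$ may be much smaller than $1/n$. Following the trace of an inverse along rank-one updates is an idea used in~\cite{batson,srivastava,cheng}. Expanding a least-squares criterion around the true function is standard~\cite{vandegeer}, as is splitting a sample to create independence. Finally, the rate $n^{-1/2}$ is known for other estimators of the KL divergence under comparable smoothness~\cite{kandasamy,holzmann}.

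\section{Spectral formula and feasible potentials}
\label{sec:spec}
In this section, $p$ and $q$ are mutually absolutely continuous, and $\varphi:\X\to\rb^m$ is square-integrable under both. No bound on $dp/dq$ is needed. Divided differences are written $g[a,b]=\frac{g(a)-g(b)}{a-b}$, with $g[a,a]=g'(a)$, and we let $\tilde h(t)=t\,h(t)$. Proofs are in App.~\ref{app:spec}.

\begin{proposition}[{Closed form, \cite[Prop.~2]{bach2026}}]
\label{prop:main}
Suppose that $\Sigma_q$ is invertible. Let $v_1,\dots,v_m$ satisfy $v_i^\top\Sigma_qv_j=1_{i=j}$ and $\Sigma_pv_i=\lambda_i\Sigma_qv_i$. With $\delta_i=v_i^\top(\mu_p-\mu_q)$, set
\[
c=\sum_{i=1}^m h(\lambda_i)\delta_iv_i,\qquad
M=\sum_{i,j=1}^m h[\lambda_i,\lambda_j]\delta_i\delta_jv_iv_j^\top,\qquad
N=-\sum_{i,j=1}^m\tilde h[\lambda_i,\lambda_j]\delta_i\delta_jv_iv_j^\top .
\]
Then $v=\varphi^\top M\varphi+2c^\top\varphi$ and $w=\varphi^\top N\varphi-2c^\top\varphi$ are feasible, and
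\[
\int_\X v\,dp+\int_\X w\,dq=\sum_{i=1}^mh(\lambda_i)\delta_i^2=F(p\|q,\varphi).
\]
\end{proposition}

Feasibility rests on one identity. Fix $x\in\X$ and $t\in J$, let $a_i=\delta_iv_i^\top\varphi(x)$ for $i\geqslant1$, and put
\[
\lambda_0=t,\qquad a_0=1-t,\qquad g(z)=(z-t)h(z).
\]
Then
\begin{equation}
\label{eq:key}
f(t)-t\,v(x)-w(x)=\sum_{i,j=0}^m g[\lambda_i,\lambda_j]\,a_ia_j
=\frac12\int_0^1\sigma_\rho(t)\Big(\sum_{i=0}^m\frac{a_i}{\sigma_\rho(\lambda_i)}\Big)^2d\nu(\rho).
\end{equation}
Three comments are in order.
\begin{itemize}
\item \eq{key} holds for any real $a_1,\dots,a_m$ and positive $\lambda_1,\dots,\lambda_m$. Potentials computed from regularized empirical moments are thus also feasible on all of $\X$.
\item It holds on all of $J$, so it covers both conventions for $f^\ast$ when $f$ extends to negative numbers, as for the Pearson divergence.
\item It explains the class in \eq{f}: for a smooth $f$ that is not operator convex, the same formulas are infeasible for some $p$, $q$ and $\varphi$ (App.~\ref{app:nec}).
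\end{itemize}

Evaluating \eq{key} at the relative density gives the tightness criterion. We write
\begin{equation}
\label{eq:u}
r=\frac{dp}{dq},\qquad \pi_\rho=\rho p+(1-\rho)q,\qquad u_\rho=\frac{r-1}{\sigma_\rho(r)},\qquad\text{so that}\quad u_\rho\,d\pi_\rho=dp-dq .
\end{equation}

\begin{proposition}[{Tightness, \cite[Prop.~1]{bach2026}}]
\label{prop:tight}
We have $F(p\|q,\varphi)\leqslant D(p\|q)$. Equality holds exactly when, for $\nu$-almost every $\rho$, the function $u_\rho$ agrees $q$-almost everywhere with a linear form in $\varphi$.
\end{proposition}

\section{Convergence rate of the kernel estimator}
\label{sec:rate}
We now observe two independent i.i.d.\ samples, $x_1,\dots,x_{n_p}$ from $p$ and $y_1,\dots,y_{n_q}$ from $q$. We denote their empirical distributions by $\hat p$ and $\hat q$, and let $n=\min\{n_p,n_q\}$. The space $\X$ is the unit ball of $\rb^d$. For an integer $\kappa\geqslant0$, $\varphi$ is the feature map of the kernel $\E[(w^\top x+b)_+^\kappa(w^\top y+b)_+^\kappa]$, with $(w,b)$ uniform on the unit sphere of $\rb^{d+1}$~\cite{bachbreaking}. As in \cite[App.~G.5]{bach2026}, $p$ and $q$ have Lebesgue densities that are bounded above and bounded away from zero. Here $t$ denotes an order of smoothness, and $H^t(\X)$ the corresponding Sobolev space.

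\begin{proposition}
\label{prop:rate}
Let $s=\kappa+\frac{d+1}{2}$, and suppose that both densities are in $H^t(\X)$, with $0<t\leqslant s$. For $\lambda\propto n^{-s/(t+d/2)}$, there is a constant $C$, independent of $n_p$, $n_q$ and $\nu$, such that
\[
\E\big|F_\lambda(\hat p\|\hat q,\varphi)-D(p\|q)\big|\leqslant C\Big(n^{-\frac{t}{t+d/2}}+n^{-1/2}\sqrt{D(p\|q)}\Big).
\]
\end{proposition}

The proof is in App.~\ref{app:rate}, where we first obtain an explicit bound for any bounded feature map.
\begin{itemize}
\item Prop.~\ref{prop:rate} implies \cite[Prop.~3]{bach2026}, which has the same estimator and the same $\lambda$, and whose bound contains the further term $D(p\|q)\,n^{-\frac{t/2}{t+d/2}}\sqrt{\log n}$.
\item For fixed $p\neq q$, that term dominates the other two. Removing it improves the exponent from $\frac{t}{2t+d}$ to $\min\{\frac{2t}{2t+d},\frac12\}$. In particular, the rate is $n^{-1/2}$ for $t\geqslant d/2$, without debiasing.
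\item The only outside results we use are three facts on Sobolev spaces, stated in App.~\ref{app:sob}. None of them involves sampling.
\end{itemize}

\section{Conclusion}
The closed-form potentials of~\cite{bach2026} can be verified with one divided difference, and the rate of the kernel estimator follows, in a stronger form, from second moments and a scalar recursion. We have not considered the debiased estimator or the neural-network estimator of~\cite{bach2026}. The known bound for the former also has a term proportional to $D(p\|q)$, and it would be interesting to know whether the same expansion removes it.

\appendix

\section{Proofs for the spectral formula}
\label{app:spec}

\subsection{Closed form (proof of Prop.~\ref{prop:main})}
Since $p$ and $q$ have the same null sets, $\lambda_i=\int(v_i^\top\varphi)^2dp>0$, so all terms are well defined.

\medskip\noindent
\textbf{Feasibility.} We have $g=\tilde h-th$, so the definitions of $v$ and $w$ read
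\[
f(t)-t\,v(x)-w(x)=h(\lambda_0)a_0^2+2\sum_{j=1}^mh(\lambda_j)a_0a_j+\sum_{i,j=1}^mg[\lambda_i,\lambda_j]a_ia_j .
\]
Because $g(z)=(z-\lambda_0)h(z)$, we have $h(\lambda_j)=g[\lambda_0,\lambda_j]$ for every $j\geqslant0$. This is the first equality of \eq{key}. The second holds because, for $a,b\in J$,
\[
\frac{a-t}{\sigma_\rho(a)}-\frac{b-t}{\sigma_\rho(b)}=\frac{(a-b)\,\sigma_\rho(t)}{\sigma_\rho(a)\sigma_\rho(b)},
\qquad\text{and thus}\qquad
g[a,b]=\frac12\int_0^1\frac{\sigma_\rho(t)\,d\nu(\rho)}{\sigma_\rho(a)\sigma_\rho(b)},
\]
the case $a=b$ following by continuity. The last member of \eq{key} is non-negative, which proves \eq{feas}.

\medskip\noindent
\textbf{Value.} As functions of $x$, the $a_i$ with $i\geqslant1$ satisfy $\int a_ia_j\,dq=\delta_i^21_{i=j}$, $\int a_ia_j\,dp=\lambda_i\delta_i^21_{i=j}$ and $\int a_i\,(dp-dq)=\delta_i^2$. Hence
\[
\int_\X v\,dp+\int_\X w\,dq=\sum_{i=1}^m\big(\lambda_ih'(\lambda_i)-\tilde h'(\lambda_i)+2h(\lambda_i)\big)\delta_i^2=\sum_{i=1}^mh(\lambda_i)\delta_i^2 .
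\]
This equals $F(p\|q,\varphi)$, since $(\rho\Sigma_p+(1-\rho)\Sigma_q)^{-1}=\sum_{i=1}^mv_iv_i^\top/\sigma_\rho(\lambda_i)$. \qed

\subsection{Tightness (proof of Prop.~\ref{prop:tight})}
The matrices $\Sigma_p$ and $\Sigma_q$ have the same range, which contains $\varphi(x)$ almost surely, and the inverses in \eq{F} are taken on this range. We may therefore suppose that $\Sigma_q$ is invertible. Let $\theta_\rho=\Sigma_{\pi_\rho}^{-1}(\mu_p-\mu_q)$, so that $\sum_{i\geqslant1}a_i/\sigma_\rho(\lambda_i)=\theta_\rho^\top\varphi(x)$. Taking $t=r(x)$ in \eq{key} and integrating against $q$ gives
\[
D(p\|q)-F(p\|q,\varphi)=\frac12\int_0^1\int_\X(\theta_\rho^\top\varphi-u_\rho)^2\,d\pi_\rho\,d\nu(\rho)\in[0,+\infty].
\]
This proves the inequality and the necessity of the condition. Conversely, if $u_\rho=\theta^\top\varphi$ almost everywhere, then $\mu_p-\mu_q=\Sigma_{\pi_\rho}\theta$ by \eq{u}, so $\theta=\theta_\rho$ and the inner integral vanishes. \qed

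\subsection{Necessity of operator convexity}
\label{app:nec}
This remark is not used elsewhere. The first equality of \eq{key} holds for any smooth $f$ on $(0,\infty)$ with $f(1)=f'(1)=0$. For $t=1$, we have $a_0=0$ and $g(z)=f[1,z]$. Given $\lambda_1,\dots,\lambda_m>0$ and a small $\varepsilon>0$, take $\varphi(x)=x$ on $\rb^m$, $q$ standard Gaussian, and $p$ Gaussian with $\mu_p=(\varepsilon,\dots,\varepsilon)^\top$ and $\Sigma_p=\operatorname{Diag}(\lambda_1,\dots,\lambda_m)$. Then $(a_1,\dots,a_m)=\varepsilon x$ is arbitrary, so feasibility forces $(g[\lambda_i,\lambda_j])_{i,j\geqslant1}\succcurlyeq0$. If this holds for all choices of the $\lambda_i$, then $f[1,\cdot]$ is operator monotone by L\"owner's theorem, which in turn implies that $f$ is operator convex \cite[Chap.~2]{hiai}.

\section{Proof of the convergence rate (Prop.~\ref{prop:rate})}
\label{app:rate}
We use matrix notation for operators on a separable Hilbert space $\Hs$.

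\subsection{A bound for general feature maps}
Let $\varphi:\X\to\Hs$ satisfy $\|\varphi\|\leqslant R$, and let $\lambda>0$. Let $\df$ and $L\geqslant1$ be numbers such that, for both $\Sigma=\Sigma_p$ and $\Sigma=\Sigma_q$,
\begin{equation}
\label{eq:df}
\tr[\Sigma(\Sigma+\lambda I)^{-1}]\leqslant\df,\qquad \sup_{x\in\X}\varphi(x)^\top(\Sigma+\lambda I)^{-1}\varphi(x)\leqslant L .
\end{equation}
Integrating the second inequality shows that $\df=L$ is always allowed.

\begin{proposition}
\label{prop:generic}
If $dp/dq\in[\alpha,1/\alpha]$ and $n\geqslant2$, then, with $D=D(p\|q)$,
\[
\E\big|F_\lambda(\hat p\|\hat q,\varphi)-D\big|\leqslant
\big(D-F_\lambda(p\|q,\varphi)\big)+4\sqrt{\frac{D}{\alpha^3n}}+\frac{24}{\alpha^3n}\Big(3\df+\frac{R^2}{\lambda}e^{-n/(6L)}\Big).
\]
\end{proposition}

We bound an expected trace in App.~\ref{app:trace}, deduce Prop.~\ref{prop:generic} in App.~\ref{app:generic}, and specialize it in App.~\ref{app:sob}.

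\subsection{Expected trace of the empirical inverse}
\label{app:trace}

\begin{lemma}
\label{lem:trace}
Let $z_i=\varphi(y_i)$ for $y_1,\dots,y_\ell$ i.i.d.\ from $q$, and let $\hat\Sigma=\frac1\ell\sum_{i=1}^\ell z_iz_i^\top$. Then
\[
\E\tr\big[\Sigma_q(\hat\Sigma+\lambda I)^{-1}\big]\leqslant3\df+\frac{R^2}{\lambda}e^{-\ell/(2L)} .
\]
\end{lemma}

\begin{proof}
We add the observations one at a time. For $0\leqslant k\leqslant \ell$, let
\[
S_k=\frac1\ell\sum_{i\leqslant k}z_iz_i^\top,\qquad G_k=(S_k+\lambda I)^{-1},\qquad
\tau_k=\E\tr[\Sigma_qG_k],\qquad e_k=\E\tr[S_kG_k]=\E\tr[I-\lambda G_k].
\]
The operators $G_k$ decrease, so $\tau_k\leqslant\tau_0\leqslant R^2/\lambda$ and $0=e_0\leqslant\dots\leqslant e_\ell$. The map $A\mapsto z^\top A^{-1}z=\sup_y\{2y^\top z-y^\top Ay\}$ is convex, so Jensen's inequality gives $\E G_\ell\succcurlyeq(\Sigma_q+\lambda I)^{-1}$, and thus $e_\ell\leqslant\df$.

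By independence, $\E[z_k^\top G_{k-1}z_k]=\tau_{k-1}$. By exchangeability of $z_1,\dots,z_k$, $\E[z_k^\top G_kz_k]=\frac{\ell}{k}e_k$. Moreover, \eq{df} says that $z_kz_k^\top\preccurlyeq L(\Sigma_q+\lambda I)$. Taking the trace of this inequality against the positive finite-rank operator $G_{k-1}-G_k$, and then expectations, we get
\[
\tau_{k-1}-\tfrac{\ell}{k}e_k\leqslant L\,(\tau_{k-1}-\tau_k+e_k-e_{k-1}).
\]
For $k>\ell/2$, we have $\frac{\ell}{k}e_k\leqslant2\df$, and this rearranges into
\[
\tau_k-2\df\leqslant\big(1-\tfrac1L\big)(\tau_{k-1}-2\df)+(e_k-e_{k-1}).
\]
There are at least $\ell/2$ such indices, and the non-negative increments $e_k-e_{k-1}$ sum to at most $\df$. Iterating gives $\tau_\ell-2\df\leqslant e^{-\ell/(2L)}R^2/\lambda+\df$.
\end{proof}

\subsection{Error decomposition (proof of Prop.~\ref{prop:generic})}
\label{app:generic}
Both $D$ and $F_\lambda$ are linear in $\nu$, and the square root is concave, so it is enough to treat a Dirac mass at some $\rho$. Exchanging $(p,\rho)$ with $(q,1-\rho)$ changes nothing in the statement, so we suppose $\rho\leqslant1/2$. We drop the index $\rho$ from \eq{u}. Then $D=\frac12\int u^2d\pi$, and $|u|\leqslant1/\alpha-1$ because $\sigma_\rho(r)\geqslant\min\{1,r\}$.

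\medskip\noindent
\textbf{Completing the square.} Let $\hat\pi=\rho\hat p+(1-\rho)\hat q$ and $\hat A=\Sigma_{\hat\pi}+\lambda I$, and define
\[
\hat D=\frac12\int u^2d\hat\pi,\qquad
\hat B(\theta)=\frac12\int(\theta^\top\varphi-u)^2d\hat\pi+\frac\lambda2\|\theta\|^2,\qquad
\xi=\int\varphi\,(d\hat p-d\hat q-u\,d\hat\pi).
\]
We have $\E\hat D=D$, and $\E\xi=0$ by \eq{u}. Expanding the square in $\hat B$ shows that
\[
\hat F:=F_\lambda(\hat p\|\hat q,\varphi)=\max_\theta\Big\{\theta^\top(\mu_{\hat p}-\mu_{\hat q})-\tfrac12\theta^\top\hat A\theta\Big\}
=\hat D+\max_\theta\big\{\theta^\top\xi-\hat B(\theta)\big\}.
\]
The same computation for $p$ and $q$ gives, with $\theta_0=(\Sigma_\pi+\lambda I)^{-1}(\mu_p-\mu_q)$,
\begin{equation}
\label{eq:bias}
D-F_\lambda(p\|q,\varphi)=\min_\theta\E\hat B(\theta)=\E\hat B(\theta_0)\geqslant0 .
\end{equation}
For $\eta=\theta-\theta_0$, the inequality $\|a-b\|^2\leqslant2\|a\|^2+2\|b\|^2$ yields $\frac14\eta^\top\hat A\eta\leqslant\hat B(\theta)+\hat B(\theta_0)$. Therefore
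\[
\theta^\top\xi-\hat B(\theta)\leqslant\theta_0^\top\xi+\hat B(\theta_0)+\eta^\top\xi-\tfrac14\eta^\top\hat A\eta
\leqslant\theta_0^\top\xi+\hat B(\theta_0)+\xi^\top\hat A^{-1}\xi .
\]
This bounds the maximum from above, and $\theta=\theta_0$ bounds it from below. For every sample, we thus have
\begin{equation}
\label{eq:dec}
|\hat F-D|\leqslant\hat B(\theta_0)+|\hat D-D|+|\theta_0^\top\xi|+\xi^\top\hat A^{-1}\xi .
\end{equation}
The expectation of the first term is given by \eq{bias}.

\medskip\noindent
\textbf{The two averages.} The vector
\[
\xi=\frac1{n_p}\sum_{i=1}^{n_p}\big(1-\rho u(x_i)\big)\varphi(x_i)-\frac1{n_q}\sum_{j=1}^{n_q}\big(1+(1-\rho)u(y_j)\big)\varphi(y_j)
\]
has mean zero and independent summands, and the factors in parentheses are at most $1/\alpha$ in absolute value. Since $\Sigma_p\preccurlyeq\Sigma_q/\alpha$,
\begin{equation}
\label{eq:cov}
\E[\xi\xi^\top]\preccurlyeq\frac{\Sigma_p+\Sigma_q}{\alpha^2n}\preccurlyeq\frac{2}{\alpha^3n}\Sigma_q .
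\end{equation}
As $\rho\leqslant1/2$, we have $\theta_0^\top\Sigma_q\theta_0\leqslant2\theta_0^\top(\Sigma_\pi+\lambda I)\theta_0=4F_\lambda(p\|q,\varphi)\leqslant4D$. Hence
\[
\E(\theta_0^\top\xi)^2\leqslant\frac{8D}{\alpha^3n},\qquad\text{while}\qquad
\E(\hat D-D)^2\leqslant\frac1{4n}\int u^4d\pi\leqslant\frac{D}{2\alpha^2n}.
\]
The two middle terms of \eq{dec} therefore contribute at most $4\sqrt{D/(\alpha^3n)}$.

\medskip\noindent
\textbf{The quadratic term.} Choose two disjoint groups of $\ell=\lfloor n_q/2\rfloor\geqslant n_q/3$ points among the $y_j$, with empirical second moments $\hat\Sigma_1$ and $\hat\Sigma_2$. For $k=1,2$, we have $\hat A\succcurlyeq\frac16(\hat\Sigma_k+\lambda I)$. Since $\E\xi=0$, centering each summand does not change $\xi$. Let $\xi_2$ be the sum of the centered summands from the first group, and $\xi_1$ the sum of all the others. Then
\[
\xi^\top\hat A^{-1}\xi\leqslant2\sum_{k=1}^2\xi_k^\top\hat A^{-1}\xi_k\leqslant12\sum_{k=1}^2\xi_k^\top(\hat\Sigma_k+\lambda I)^{-1}\xi_k .
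\]
Now $\xi_k$ is independent of $\hat\Sigma_k$, the two operators $\hat\Sigma_k$ have the same law, and $\E[\xi_1\xi_1^\top]+\E[\xi_2\xi_2^\top]=\E[\xi\xi^\top]$. By \eq{cov},
\[
\E[\xi^\top\hat A^{-1}\xi]\leqslant\frac{24}{\alpha^3n}\,\E\tr\big[\Sigma_q(\hat\Sigma_1+\lambda I)^{-1}\big],
\]
and Lemma~\ref{lem:trace}, with $\ell\geqslant n/3$, completes the proof. \qed

\subsection{Sobolev scalings and final rate}
\label{app:sob}
We return to the setting of Sec.~\ref{sec:rate}, and use the following facts for the ball $\X$.
\begin{itemize}
\item[(i)] The space of functions $\theta^\top\varphi$ is $H^s(\X)$, and its reproducing kernel norm is equivalent to the Sobolev norm (\cite[Thm.~2.5]{liu}; see also~\cite{bachbreaking}).
\item[(ii)] There is a linear extension operator that is bounded from $H^a(\X)$ to $H^a(\rb^d)$ for all $a\geqslant0$ (\cite[Chap.~VI]{stein}, with interpolation for non-integer $a$).
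\item[(iii)] The space $H^t(\X)\cap L^\infty(\X)$ is a Banach algebra, and it contains the inverse of each of its elements that is bounded below by a positive constant \cite[Chaps.~4 and~5]{runst}.
\end{itemize}
We write $\mathcal Fg$ for the Fourier transform of the extension of $g$, and $\lesssim$ for inequality up to a constant independent of $n_p$, $n_q$ and $\rho$. The kernel is bounded, and the bounds on the densities give $dp/dq\in[\alpha,1/\alpha]$ for some $\alpha>0$, so Prop.~\ref{prop:generic} applies.

\medskip\noindent
\textbf{Degrees of freedom.} Let $g=\theta^\top\varphi$ and $\Sigma\in\{\Sigma_p,\Sigma_q\}$. Since $2s>d$, Fourier inversion and the Cauchy-Schwarz inequality give
\[
g(x)^2\lesssim\int_{\rb^d}\frac{d\omega}{1+\lambda\|\omega\|^{2s}}\int_{\rb^d}\big(1+\lambda\|\omega\|^{2s}\big)|\mathcal Fg(\omega)|^2d\omega
\lesssim\lambda^{-d/(2s)}\,\theta^\top(\Sigma+\lambda I)\theta,
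\]
where we used (i), (ii), and the lower bound on the densities. Taking $\theta=(\Sigma+\lambda I)^{-1}\varphi(x)$ shows that \eq{df} holds with $\df=L\lesssim\lambda^{-d/(2s)}$.

\medskip\noindent
\textbf{Bias.} In terms of densities, $u_\rho=(p-q)/(\rho p+(1-\rho)q)$. By (iii) and the continuity of inversion in a Banach algebra, $\rho\mapsto u_\rho$ is continuous from $[0,1]$ to $H^t(\X)$, and hence bounded. Remove from $\mathcal Fu_\rho$ the frequencies with $\lambda(1+\|\omega\|^2)^s>1$, and let $\theta$ represent the resulting function on $\X$ through (i). Since the densities are bounded above, and $\min\{1,z\}\leqslant z^{t/s}$,
\[
\E\hat B(\theta)\lesssim\int_{\rb^d}\min\big\{1,\lambda(1+\|\omega\|^2)^s\big\}|\mathcal Fu_\rho(\omega)|^2d\omega
\lesssim\lambda^{t/s}\|u_\rho\|^2_{H^t(\X)}\lesssim\lambda^{t/s}.
\]
By \eq{bias} and integration over $\rho$, we get $D-F_\lambda(p\|q,\varphi)\lesssim\lambda^{t/s}$.

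\medskip\noindent
\textbf{Final rate.} For $\lambda\propto n^{-s/(t+d/2)}$, both $\lambda^{t/s}$ and $L/n$ are $O(n^{-t/(t+d/2)})$. In particular, $n/L$ grows at least like a positive power of $n$, so the exponential term in Prop.~\ref{prop:generic} decays faster than any power of $n$. This proves Prop.~\ref{prop:rate} for $n\geqslant2$. The case $n=1$ is absorbed in the constant, because $0\leqslant F_\lambda(\hat p\|\hat q,\varphi)\leqslant2R^2/\lambda$ and $0\leqslant D\leqslant1/(2\alpha^2)$. \qed

\end{document}
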